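# Tsallis-Regularized Equilibria via Support Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemp (2024) expresses the equilibria of a game with a Tsallis entropy bonus as roots of a polynomial system. An integer $d=1/\tau$ sets the degree, and for two players and $d=1$ the system is linear. We ask whether lower degree still means lower complexity once the bonus is too weak to force full support. Fix the number of players, $d$, and $c>0$. Let payoffs lie in $[0,1]$, give a player with $m_i$ actions the entropy weight $c\,m_i^{1/d}$, and ask for an equilibrium of the regularized game with error $2^{-b}$, on inputs of length $n\ge b$. For every $d\ge2$ we give an $n^{O(\log n)}$-time algorithm, which becomes polynomial when $c\ge1$. For $c\le100^{-d}$ its exponent is optimal up to a factor $(\log n)^{o(1)}$, assuming the Exponential Time Hypothesis for PPAD. For two players and $d=1$ there is a sharp threshold: the problem is polynomial for $c>1/\sqrt8$ and PPAD-complete for $c<1/\sqrt8$.

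## 1 Introduction

Computing a Nash equilibrium (NE) of a normal-form game to high accuracy is PPAD-complete [5, 6]. A common response is to regularize the players' utilities, and several families of algorithms exploit this.

Under strong regularization the response map is a contraction; Wang [22] gives the sharp spectral criterion for logit responses. Under weaker regularization one can enumerate sparse strategies in the manner of Lipton, Markakis and Mehta [15]. This has been done for games with Lipschitz penalties [8] and for smooth equilibria [7], but the exponent of the running time grows polynomially with the inverse error.

Our starting point is the algebraic approach of Gemp [11]. With a Tsallis bonus [12] of parameter $\tau=1/d$, interior equilibria solve a polynomial system whose degree is proportional to $d$. For two players and $d=1$, least squares solves it. For larger $d$, the method uses a Macaulay matrix of size exponential in the number of actions. The formulation is guaranteed to capture all equilibria only when the entropy weight forces them into the interior. The experiments in [11] get better approximations by lowering the weight past that guarantee, and they show least squares eventually leaving the simplex.

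This suggests a question. *When the weight is lowered by a constant factor from the interior regime, is degree one still the easy case?*

In this work we show that the order can reverse. Table 1 gives the results in terms of a normalized weight $c$, for which $c\ge1$ is the interior regime.

| | $c\ge1$ | $1/\sqrt8<c<1$ | $c<1/\sqrt8$ |
|---|---|---|---|
| $d=1$ | linear system [11, 19] | polynomial | PPAD-complete |
| $d\ge2$ | polynomial | $n^{O(\log n)}$ | $n^{O(\log n)}$, essentially tight for $c\le100^{-d}$ |

*Table 1: (Degree versus Weight) Complexity of high-precision equilibrium computation for two players and fixed $d,c$. Tightness assumes ETH for PPAD. The upper bounds for $d\ge2$ hold for any fixed number of players.*

One mechanism explains both rows. An action whose payoff exceeds the cutoff for being played by $\delta$ receives probability proportional to $\delta^d$. For $d\ge2$, misclassifying it does little harm, so a guessed support can be corrected with quadratic convergence. For the same reason, a computation encoded in the support loses precision quickly and can only have logarithmic depth. At $d=1$ neither effect occurs.

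To our knowledge, no subexponential high-precision algorithm was known for $d\ge2$ outside the contraction regime. For $d=1$, the plain contraction argument stops at $c=1/2$. Quasi-polynomial complexity is familiar from unregularized games at *constant* error [13, 15, 20]. There it comes from sampling and probabilistically checkable proofs, whereas here it comes from the depth of the support computation.

Our proofs draw on several earlier ideas. The elimination of variables is a Lyapunov–Schmidt reduction, and the support correction resembles active-set Newton methods [14]. The contrast between one-dimensional and two-dimensional fixed points appears in work on low-rank games [1, 16]. Our reduction begins with constructions from [4, 10] and the averaging technique of [5, 6, 16].

## 2 Background

There are $N\ge2$ players. Player $i$ has $m_i$ actions and payoffs $u_i\in[0,1]$, and $m=\sum_i m_i$. The vector $\nabla^i$ lists the expected payoffs of player $i$'s actions against the other players' mixed strategies.

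### 2.1 NE with Tsallis Entropy

As in [11], player $i$ maximizes

$$u_i(x)+\frac{\gamma_i}{1+\tau}\Big(1-\sum_a x_{ia}^{1+\tau}\Big),\qquad \tau=1/d,\quad d\in\mathbb N .$$

We write $\gamma_i=c\,m_i^\tau$. This scaling is invariant under duplicating all of a player's actions. For $d=1$, $c$ is the parameter $\tilde\gamma$ of [11].

It is convenient to use *densities* $p_i=m_ix_i$. Let $\mathbb E$ denote the average over a player's actions, and let $\|f\|_2^2=\mathbb E f^2$. Up to an additive constant, player $i$'s objective is

$$c\,\mathbb E\Big[g_ip_i-\frac{p_i^{1+\tau}}{1+\tau}\Big],\qquad g_i=\mathcal K_i(p):=\nabla^i/c .$$

By the KKT conditions, the unique best response to $g$ is

$$\rho(g)=(g+s)_+^d ,$$

where the *level* $s\in\mathbb R$ is determined by $\mathbb E\rho(g)=1$. We call $v=g+s$ the vector of *scores*. The map $\rho$ is a rescaled entmax [18]. For $d=1$ it is Euclidean projection onto the densities, and the equilibria are Rosenthal's $t$-solutions [19, 21].

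An equilibrium exists by Brouwer's theorem, and equilibria are the solutions of

$$v_i=\mathcal K_i(p)+s_i,\qquad p_i=(v_i)_+^d,\qquad \mathbb Ep_i=1. \tag{1}$$

Dropping the positive part gives the system of [11], up to scaling.

### 2.2 The Search Problem

Throughout, $N$, $d$ and a rational $c>0$ are fixed, and hidden constants may depend on them. The *exploitability* of a profile is the most any player can gain by deviating in the regularized game. Its *residual* is $\max_i\|p_i-\rho(\mathcal K_i(p))\|_\infty$.

The problem $\mathrm{Tsallis}(N,d,c)$ takes rational payoffs and an integer $b\ge2$ in unary. It asks for a rational profile of exploitability at most $2^{-b}$. The total input length is $n$.

**Lemma 1.** *Let $g,g'$ have entries in $[0,1/c]$.*

*(a) The scores of $g$ lie in $[1-1/c,\,1+1/c]$.*

*(b) $\|\rho(g)-\rho(g')\|_2\le d(1+1/c)^{d-1}\|g-g'\|_2$.*

*(c) Exploitability $\epsilon$ implies residual $O(m\sqrt\epsilon)$. Residual $\delta\le1$ implies exploitability $O(\delta)$.*

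The proof is in Appendix A. By (a), the positive part in (1) is redundant when $c\ge1$. For $c<1$ it is needed: an action with payoff $0$ is unplayed if sufficiently many others have payoff $1$.

The response map is Lipschitz and can be evaluated to any precision in polynomial time. Finding a point of small residual is therefore in PPAD [9], and by (c) so is our problem.

An *End-of-Line* instance consists of circuits $\mathrm{succ}$ and $\mathrm{pred}$ on bit strings, with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. A solution is a string $u$ with $\mathrm{pred}(\mathrm{succ}(u))\ne u$ or $\mathrm{succ}(\mathrm{pred}(u))\ne u\ne0$. The size $T$ counts inputs and gates of fan-in at most two. *ETH for PPAD* [2, 20] asserts that End-of-Line requires time $2^{\tilde\Omega(T)}$.

### 2.3 Algebraic Tools

We use two standard facts.

**(F1)** Given rational polynomials in a fixed number of variables, one can list all their realizable sign patterns, with a point realizing each, in time polynomial in their number, degree and bit length. The points are algebraic and can be approximated to any number of bits in polynomial time [3, Ch. 13].

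**(F2)** Given a rational matrix $D$ and constants $k$ and $\eta>0$, one can compute in polynomial time a rational orthogonal projection $P$ of rank at most $k$ with $\|D(I-P)\|\le \mathrm{sv}_{k+1}(D)+\eta$. Here $\mathrm{sv}_j$ is the $j$th singular value. This is approximate singular value decomposition (SVD); see [17].

## 3 Our Formulation and Methods

We give two algorithms:

- support refinement, for any fixed number of players, and
- a bisection method, for two players and $d=1$.

### 3.1 NE via Support Refinement

**Theorem 1.** *$\mathrm{Tsallis}(N,d,c)$ can be solved deterministically*

*(a) in time $n^{O(1)}(mb)^{O(\log b)}\le n^{O(\log n)}$ if $d\ge2$;*

*(b) in time $n^{O(1)}$ if $c\ge1$;*

*(c) in time $(n2^b)^{O(1)}$ for all $d$ and $c$.*

Part (b) also covers the weight $\gamma_i=m_i$ used in [11]. To see this, divide player $i$'s payoffs by $m_i^{1-\tau}$, round, and add $O(\log m)$ to $b$.

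The method applies the SVD before any polynomial solving. Bounded payoffs leave the Jacobian of $\mathcal K$ with only $O(1)$ large singular values. Once a support is fixed, all remaining directions can be eliminated.

A *support* is a vector $\sigma\in\{0,1\}^m$. Its *defect* relative to an equilibrium with scores $v^*$ is

$$\delta(\sigma)=\max\{|v_a^*|:\ \sigma_a\ne\mathbf 1[v_a^*>0]\},\qquad\max\emptyset=0.$$

**Lemma 2.** *There are constants $k,C,\delta_0>0$ with $4C\delta_0\le1$, and a polynomial-time computable list of guesses, with the following property. For every equilibrium, some guess and some $\theta^*\in\mathbb R^k$ satisfy:*

*(i) The guess provides a vector $\bar v$ with $\|\bar v-v^*\|_\infty\le\delta_0$.*

*(ii) From the guess, an integer $\ell$, and any $\sigma$ with $\delta(\sigma)\le\delta_0$, one can compute in time $\mathrm{poly}(n,\ell)$ a polynomial map $U_\sigma:\mathbb R^k\to\mathbb R^m$ of degree at most $\ell$ such that*

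$$\|U_\sigma(\theta^*)-v^*\|_\infty\le C\big(\delta(\sigma)^d+2^{-\ell}\big). \tag{2}$$

The proof is in Appendix B. The algorithm does not know $\theta^*$, but it can list the sign patterns of $U_\sigma$ over all $\theta$.

> **Algorithm 1: NE via Support Refinement**
>
> Set $\ell=b+O(1)$. For each guess:
>
> 1. Set $\mathcal L=\{\mathbf 1[\bar v>0]\}$.
> 2. Repeat $\lceil\log_2\ell\rceil$ times: replace $\mathcal L$ by $\{\mathbf 1[U_\sigma(\theta)>0]:\sigma\in\mathcal L,\ \theta\in\mathbb R^k\}$.
> 3. For each $\sigma\in\mathcal L$, search for $(\theta,s)\in\mathbb R^{k+N}$ satisfying (3) below.
> 4. On success, round $\theta$ and return $U_\sigma(\theta)_+^d$, normalized for each player.
>
> Discard any $\sigma$ for which computing $U_\sigma$ exceeds the time bound of Lemma 2. If $c\ge1$, replace steps 1 and 2 by $\mathcal L=\{\mathbf 1\}$.

Write $U=U_\sigma(\theta)$, $p=\sigma U^d$ and $\epsilon=C'2^{-\ell}$, where $C'$ is a large constant. The conditions in step 3 are, entrywise,

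$$|U|\le2+\tfrac1c,\quad(2\sigma-1)U\ge-\epsilon,\quad|U_i-\mathcal K_i(p)-s_i|\le\epsilon,\quad|\mathbb Ep_i-1|\le\epsilon. \tag{3}$$

*Proof of Theorem 1(a,b).* We first show that any output is correct. After sufficiently fine rounding, (3) holds with an additional error $\epsilon$. The output is $\hat p_i=(\alpha_iU_i)_+^d$ with $\alpha_i=1+O(\epsilon)$, and $\|\hat p-p\|_\infty=O(\epsilon)$. Thus $\hat p_i$ is an exact best response to $\alpha_iU_i$, which is within $O(\epsilon)$ of $\mathcal K_i(\hat p)+s_i$. The exploitability is $O(\epsilon)\le2^{-b}$.

Next we show that there is an output. Fix an equilibrium and its guess. Let $\sigma_0=\mathbf 1[\bar v>0]$ and $\sigma_{t+1}=\mathbf 1[U_{\sigma_t}(\theta^*)>0]$. Then $\sigma_t\in\mathcal L$ after $t$ rounds.

If $\sigma_{t+1}$ misclassifies action $a$, then $|v_a^*|\le\|U_{\sigma_t}(\theta^*)-v^*\|_\infty$. For $d\ge2$, (2) shows that $e_t=2C\delta(\sigma_t)$ satisfies

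$$e_0\le\tfrac12,\qquad e_{t+1}\le\max\{e_t^2,\ 4C^22^{-\ell}\}.$$

The defects stay below $\delta_0$ once $\ell$ exceeds a constant, and the last one is $O(2^{-\ell})$. By (2), the point $\theta^*$ and the equilibrium levels then satisfy (3). If $c\ge1$, Lemma 1(a) gives $\delta(\mathbf 1)=0$, so the same conclusion holds without refinement.

By (F1), each round multiplies $|\mathcal L|$ by at most $(m\ell)^{O(1)}$, and each support costs polynomial time. ∎

Part (c) is proved at the end of Appendix B.

### 3.2 2-player NE via Bisection

**Theorem 2.** *$\mathrm{Tsallis}(2,1,c)$ can be solved in polynomial time if $c>1/\sqrt8$.*

*Proof.* Write $p,q$ for the two densities. Let $K_i$ be the operator that averages the opponent's density against the kernel $(u_i-\frac12)/c$. Since $\rho$ ignores constant shifts, equilibrium means $p=\rho(K_1q)$ and $q=\rho(K_2p)$.

Each $K_i$ has Hilbert–Schmidt norm at most $1/(2c)$, so

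$$\mathrm{sv}_1(K_i)\,\mathrm{sv}_2(K_i)\le\kappa:=\frac1{8c^2}<1.$$

Multiply these two inequalities. After possibly exchanging the players, we get $\mathrm{sv}_2(K_1)\,\mathrm{sv}_1(K_2)\le\kappa$.

By (F2), find a projection $P$ onto a rational vector $e$, scaled so that $1\le\|e\|_2\le2$, with $\|K_1(I-P)\|\,\|K_2\|\le(1+\kappa)/2$. Since $\rho$ is nonexpansive, the map

$$q\mapsto\rho\Big(K_2\,\rho\big(K_1(te+(I-P)q)\big)\Big)$$

is a contraction for every $t\in\mathbb R$. Its fixed point $q(t)$ is $O(1)$-Lipschitz in $t$. Iteration with rounding computes it to $\ell$ bits in polynomial time.

Define $h(t)$ by $Pq(t)-te=h(t)e$. Densities have norm at most $\sqrt m$, so $h(-m)\ge0\ge h(m)$. Bisection, stopped early if the computed sign is uncertain, finds $t$ with $|h(t)|=O(2^{-\ell})$.

Set $q=q(t)$ and $p=\rho(K_1(q-h(t)e))$. Then $q$ is a best response to $p$, and $p$ is a best response to a vector within $O(2^{-\ell})$ of $K_1q$. Take $\ell=b+O(\log m)$ and round. ∎

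## 4 Hard Instances

We now show that the constant in Theorem 2 is sharp and that the exponent in Theorem 1(a) is essentially optimal for small $c$.

**Theorem 3.**

*(a) $\mathrm{Tsallis}(2,1,c)$ is PPAD-complete if $c<1/\sqrt8$.*

*(b) Let $d\ge2$ and $c\le100^{-d}$. End-of-Line instances of size $T$ reduce in time $2^{O(\sqrt T)}$ to $\mathrm{Tsallis}(2,d,c)$. Hence, under ETH for PPAD, this problem has no $n^{(\log n)^{1-\alpha}}$-time algorithm for any $\alpha>0$.*

### 4.1 End-of-Line via Step Networks

The activation suited to Tsallis responses is

$$\chi(t)=\frac1{d!}\sum_{j=0}^d(-1)^j\binom dj(dt-j)_+^d. \tag{4}$$

This is the distribution function of the mean of $d$ independent uniform variables on $[0,1]$. It is nondecreasing and $d$-Lipschitz, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$.

A *step network* has an input $\zeta\in\mathbb R^2$ and $G$ gates arranged in $H$ layers. Gate $i$ computes $o_i=\chi(t_i)$. Here $t_i$ is an affine function, with integer coefficients, of $\zeta$ and of gates in earlier layers. Two gates form the output $o_{\rm out}$. An *$\eta$-solution* is an assignment $(\zeta,o)$ that satisfies every gate equation, and the equation $\zeta=o_{\rm out}$, within $\eta$.

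**Lemma 3.** *Given an End-of-Line instance of size $T$ and an integer $1\le k\le T$, one can build a step network with $G=O(T4^k)$, $H=O(T/k)$ and coefficients bounded by $2^B$, where $B=O(T^2)$. Every $2^{-B}$-solution yields a solution of the instance. Construction and decoding take time $\mathrm{poly}(T,2^k)$.*

The proof is in Appendix C.

### 4.2 Step Networks via Games

**Lemma 4.** *Suppose that $d=1$ and $c<1/\sqrt8$, or that $d\ge2$ and $c\le100^{-d}$. Finding a $2^{-B}$-solution of a step network with coefficients bounded by $2^B$ reduces to $\mathrm{Tsallis}(2,d,c)$ in time $\mathrm{poly}(G,B,d^H)$.*

The proof, in Appendix D, has two obstacles to overcome. First, signals shrink from layer to layer, so the input must travel around a feedback loop that is exactly linear and has gain almost one. Second, fluctuations of the level would swamp the deep signals, so the opponent must measure the level and cancel it. For $d=1$, both tasks become possible at $c<1/\sqrt8$.

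*Proof of Theorem 3.* For (a), combine Lemmas 3 and 4 with $k=1$. The reduction is polynomial because $d^H=1$. Membership in PPAD was shown in Section 2.2.

For (b), take $k=\lceil\sqrt T\rceil$. Then $G$ and $d^H$ are both $2^{O(\sqrt T)}$. An $n^{(\log n)^{1-\alpha}}$-time algorithm with $0<\alpha<1$ would solve End-of-Line in time $2^{O(T^{1-\alpha/2})}$. ∎

## 5 Discussion

### 5.1 Limitations

Our results concern one equilibrium of the regularized game. They do not improve approximation guarantees for the original game, and they do not list all roots as the Macaulay method does. The exponents in Theorem 1 depend heavily on $N$, $d$ and $c$, so Algorithm 1 is not proposed as a practical solver. The lower bounds require very high precision, which Theorem 1(c) shows to be necessary.

### 5.2 Future Work

For $d\ge2$, we have not located the end of the polynomial regime within $100^{-d}<c<1$. It would also be interesting to treat non-integer $1/\tau$, where the exact finite-difference identities behind our reduction are unavailable.

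## 6 Conclusion

The degree of the Tsallis system also controls how gently an action enters the support, and this governs the complexity once actions can be dropped. At fixed normalized weight, every degree $d\ge2$ admits a quasi-polynomial algorithm. The two-player linear case is polynomial down to $c=1/\sqrt8$ and PPAD-complete below it.

## A Tsallis Best Responses

*Proof of Lemma 1.* (a) Since $\mathbb Ev_+^d=1$, we have $\min v\le1\le\max v$. Also $\max v-\min v\le1/c$.

(b) On $(-\infty,1+1/c]$, the function $t_+^d$ is nondecreasing and $L$-Lipschitz with $L=d(1+1/c)^{d-1}$. Write $\Delta$ for the difference between the two cases. Since $\mathbb E\Delta\rho=0$,

$$\|\Delta\rho\|_2^2\le L\,\mathbb E[\Delta v\,\Delta\rho]=L\,\mathbb E[\Delta g\,\Delta\rho]\le L\|\Delta g\|_2\|\Delta\rho\|_2.$$

(c) On $(0,m]$, the second derivative of $t^{1+\tau}/(1+\tau)$ is at least $1/(dm)$. A player using $p$ therefore loses at least $\frac c{2dm}\|p-\rho(g)\|_2^2$, and $\|\cdot\|_\infty\le\sqrt m\,\|\cdot\|_2$. Conversely, residual at most $1$ bounds all densities by a constant. On that range the objective is $O(1)$-Lipschitz. ∎

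## B Eliminating All but Constantly Many Variables

We prove Lemma 2. Fix an equilibrium $(p^*,v^*,s^*)$. On $\mathbb R^m$ use the inner product $\frac1N\sum_i\mathbb E f_if_i'$, so that $\|f\|_2\le\|f\|_\infty$. For $s\in\mathbb R^N$, let $Js$ be the vector equal to $s_i$ on player $i$'s actions.

We choose constants $\Lambda,\eta,\beta,\delta_0,r$ in that order. Constants hidden in the error estimates do not depend on $\delta_0$ or $r$.

**The guess.** Sample $k_0$ independent pure profiles from the equilibrium. Let $\bar g_i$ be the average of the corresponding vectors $u_i(\cdot,a_{-i})/c$. The expected value of $\|\bar g-\mathcal K(p^*)\|_2^2$ is at most $1/(c^2k_0)$.

Take $k_0$ to be a large constant depending on $r$, and enumerate all of the at most $m^{Nk_0}$ samples. For each, obtain $\bar p$ by rounding the densities $\rho(\bar g_i)$ down to nearby nonnegative rationals. Also enumerate $\bar s$ in a grid on $[1-1/c,1]^N$. By Lemma 1(b), some pair satisfies

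$$\|\bar p-p^*\|_2\le r,\qquad\|\bar s-s^*\|_\infty\le r,\qquad0\le\bar p\le(1+1/c)^d.$$

Fix this pair and put $\bar v=\mathcal K(\bar p)+J\bar s$.

**The splitting.** Write $\mathcal K(\bar p+f)=\mathcal K(\bar p)+Df+Q(f)$, where $Q$ collects the terms of degree at least two. Each entry of $\mathcal K$ is a multilinear form bounded by $c^{-1}\prod_{j\ne i}\mathbb E|f_j|$. So there is a constant $C_0\ge1$ such that, for $\|f\|_2,\|f'\|_2\le1$,

$$\|Df\|_\infty\le C_0\|f\|_2,\qquad\|Q(f)-Q(f')\|_\infty\le C_0\max(\|f\|_2,\|f'\|_2)\,\|f-f'\|_2. \tag{5}$$

In particular $\|\bar v-v^*\|_\infty=O(r)$, which gives (i) for small $r$. Set

$$\mu=2+1/c,\qquad L=d\mu^{d-1},\qquad\Lambda=8C_0L,\qquad\eta=1/(8L).$$

Every row of $D$ is a functional of norm at most $C_0$. Hence $D$ has Hilbert–Schmidt norm at most $C_0$, and $\mathrm{sv}_j(D)\le C_0/\sqrt j$. By (F2), we obtain a projection $P$ of constant rank such that $E=D(I-P)$ satisfies

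$$\|Ef\|_2\le\eta\|f\|_2,\qquad\|Ef\|_\infty\le C_0\|f\|_2. \tag{6}$$

Choose a rational orthogonal basis $(e_j)$ of the range of $P$, with norms in $[1,2]$. For $\theta=(\theta',\theta'')$ with $\theta''\in\mathbb R^N$, set $W\theta=\sum_j\theta_j'De_j+J\theta''$.

Let $\theta^*$ consist of the coordinates of $P(p^*-\bar p)$ and of $s^*-\bar s$. Then $\|\theta^*\|_\infty\le r$, and (1) gives

$$v^*=\bar v+W\theta^*+(E+Q)(p^*-\bar p). \tag{7}$$

The definition of the defect gives

$$\|\sigma(v^*)^d-p^*\|_\infty\le\delta(\sigma)^d. \tag{8}$$

**The contraction.** For power series $V=\sum_\alpha V_\alpha\theta^\alpha$ with coefficients in $\mathbb R^m$, define

$$[V]_q=\sum_\alpha\|V_\alpha\|_q(2r)^{|\alpha|}\quad(q=2,\infty),\qquad[V]=[V]_\infty+\Lambda[V]_2.$$

Entrywise products obey $[VV']_q\le[V]_\infty[V']_q$. The bounds (5) and (6) also hold in these norms, because they come from bounds on linear and multilinear maps that apply coefficient by coefficient.

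On the complete metric space $\mathcal B=\{V:[V-v^*]\le\beta\}$, consider

$$\Phi_\sigma(V)=\bar v+W\theta+(E+Q)(\sigma V^d-\bar p).$$

Take $\beta=1/(8C_0L(L+2))$ and $\delta_0,r\le\beta$, and suppose that $\delta(\sigma)\le\delta_0$. For $V,V'\in\mathcal B$ we have $[V]_\infty\le\mu$, and therefore

$$[V^d-V'^d]_2\le L[V-V']_2\le\tfrac L\Lambda[V-V'],\qquad[\sigma V^d-\bar p]_2\le(L+2)\beta.$$

It follows that

$$[\Phi_\sigma V-\Phi_\sigma V']\le\big(C_0+\Lambda\eta+2\Lambda C_0(L+2)\beta\big)\tfrac L\Lambda[V-V']=\tfrac12[V-V'].$$

By (7) and (8), $[\Phi_\sigma v^*-v^*]=O(r+\delta_0)$. For small $\delta_0$ and $r$, this is at most $\beta/4$, and also $\bar v\in\mathcal B$. Then $\Phi_\sigma$ maps $\mathcal B$ into the concentric ball of radius $3\beta/4$, and it has a fixed point $V_\sigma$.

Evaluation at $\theta^*$ respects products and does not increase the norms. Evaluate the fixed-point equation there and subtract (7). The Lipschitz estimate and (8) give

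$$[V_\sigma(\theta^*)-v^*]\le\tfrac12[V_\sigma(\theta^*)-v^*]+O(\delta(\sigma)^d).$$

Hence $\|V_\sigma(\theta^*)-v^*\|_\infty=O(\delta(\sigma)^d)$.

**The computation.** Let $\pi$ truncate a series to degree $\ell$. It is nonexpansive, preserves $\mathcal B$, and satisfies $\pi\Phi_\sigma=\pi\Phi_\sigma\pi$. So $\pi V_\sigma$ is the fixed point of $\pi\Phi_\sigma$.

Iterate this map $\ell$ times from $\bar v$, rounding each iterate with error at most $2^{-\ell}\beta/4$ in $[\cdot]$. Call the result $U_\sigma$. The iterates stay in $\mathcal B$ and have $m\ell^{O(1)}$ coefficients of $O(\ell)$ bits, so the computation takes polynomial time.

Contraction gives $[U_\sigma-\pi V_\sigma]=O(2^{-\ell})$. Since $\|\theta^*\|_\infty\le r$, the discarded tail contributes at most $\mu2^{-\ell}$ at $\theta^*$. This proves (2), with $C$ independent of $\delta_0$ and $r$. We may therefore also require $4C\delta_0\le1$. ∎

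*Proof of Theorem 1(c).* For each guess, enumerate $\theta$ in a grid of mesh at most $2^{-\ell}$ on $[-r,r]^k$. Starting from $\bar v$, run $\ell$ rounded iterations of

$$v\mapsto\bar v+W\theta+(E+Q)(v_+^d-\bar p),$$

abandoning the run if $\|v\|_\infty>\mu$. For the correct guess, the same Lipschitz estimate holds on the constant vectors in $\mathcal B$. By (7), the grid point nearest $\theta^*$ yields $\|v-v^*\|_\infty=O(2^{-\ell})$. Test (3) with $U=v$, $\sigma=\mathbf 1[v>0]$ and $s=\bar s+\theta''$, and output as in Algorithm 1. ∎

## C Shallow Networks for End-of-Line

We prove Lemma 3. The coloring is that of Chen and Deng [4], with the diagonal layout of [10]. We recall it because we need its circuit to have linear size.

**The coloring.** There is an edge $u\to v$ when $u\ne v$, $\mathrm{succ}(u)=v$ and $\mathrm{pred}(v)=u$. Place vertex $u$ at $(u,u)$. Draw the edge $u\to v$ horizontally to $(v,u)$ and then vertically to $(v,v)$. Enclose the drawing in a square with a margin, and add an edge that enters vertex $0$ from the bottom side.

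Each row and each column carries at most one edge. So, apart from consecutive edges joining at a vertex, the only intersections are transversal crossings. Magnify the picture by a large constant power of two. At each crossing, join each incoming strand to the other outgoing strand, and pull the two resulting corners apart. This gives well-separated directed lattice curves whose interior endpoints are End-of-Line solutions.

Color the unit cells touching a curve $1$ on its left and $2$ on its right, choosing arbitrarily at interior endpoints. Color the leftmost column $1$. Color the bottom row $1$ to the left of the entering edge and $2$ to its right. All other cells get color $0$.

A $2\times2$ block centered on a curve has no color $0$. Away from endpoints, any other block misses color $1$ or color $2$. Index the cells by $\{0,\dots,R-1\}^2$, where $R=2^{O(T)}$ is a power of two. Then:

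- every three-colored $2\times2$ block reveals a solution;
- color $0$ is absent where either coordinate is $0$;
- color $t\in\{1,2\}$ is absent where coordinate $t$ is $R-1$.

The local picture is determined by $O(1)$ evaluations of the two circuits and $O(1)$ additions and comparisons of coordinates. So the coloring has a circuit of size $O(T)$.

**The network.** As in [16], use the sixteen samples

$$y^j=(R-1)\zeta+\big(\tfrac14+\tfrac j{32}\big)(1,1),\qquad j=1,\dots,16.$$

Call a sample *bad* if one of its coordinates has fractional part greater than $63/64$, and *good* otherwise. At most two samples are bad.

For a good sample in $[0,R)^2$, we extract the bits of its cell $k$ at a time. Suppose that subtracting the known leading bits from a coordinate leaves $y'\in[0,2^{h+k})$. For $1\le l<2^k$,

$$\chi\big(1+64(y'-l2^h)\big)=\mathbf 1[y'\ge l2^h].$$

The next $k$ bits are integer linear combinations of these gates. The last group of bits may be shorter.

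Next, sort the coloring circuit topologically and cut it into blocks of $k$ gates. A block reads at most $2k$ earlier bits. For each assignment to those bits, the gate $\chi(1-\text{number of mismatches})$ indicates that assignment. Every bit computed by the block is a sum of such indicators. So each block takes one layer of at most $4^k$ gates.

Finally, pass the three color indicators of sample $j$ through $\chi$. This gives gates $I_0^j,I_1^j,I_2^j$, which lie in $[0,1]$ even for bad samples. The two outputs are $\chi(r_t)$, where

$$r_t=\sum_j(I_t^j-I_0^j),\qquad t=1,2.$$

The network has the stated size and depth, and its coefficients are $2^{O(T)}$.

**Decoding.** Each layer amplifies errors by at most $2^{O(T)}$. For a suitable $B=O(T^2)$, a $2^{-B}$-solution therefore satisfies $|\zeta_t-\chi(r_t)|\le1/(8R)$, where $r_t$ is evaluated exactly at $\zeta$. All samples then lie in $[0,R)^2$, within one $2\times2$ block.

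Let $n_0,n_1,n_2$ count the good samples of each color. Then

$$n_0+n_1+n_2\ge14,\qquad|r_t-(n_t-n_0)|\le2.$$

If $r_t>1$, every sampled cell has coordinate $t$ equal to $R-1$, so $n_t=0$. In all cases, then, $n_t\le n_0+3$. This forces $n_0\ge3$.

If $r_t<0$, every sampled cell has coordinate $t$ equal to $0$, which contradicts $n_0>0$. Hence $r_t\ge0$ and $n_t\ge n_0-2\ge1$. The block contains all three colors. ∎

## D Step Networks as Tsallis-Regularized Games

We prove Lemma 4. Write $p,q$ for the two densities. A *functional* of $p$ is an expression $\mathbb E[\phi p]$. We call $\phi$ its kernel and $\|\phi\|_\infty$ its *size*. Constants are functionals because $\mathbb Ep=1$.

We specify a game by giving each action an *input*, which is a functional of the opponent's density. If all inputs have size at most $1/(2c)$, the payoffs $\frac12+c\phi$ lie in $[0,1]$. After absorbing the common shift into the level, an action's score is its input plus its player's level, $s_1$ or $s_2$.

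### D.1 The Common Part

Let $M$ be a sufficiently large constant multiple of $G$. Below, $o(1)$ denotes a quantity that tends to zero as $M/G\to\infty$, uniformly over networks. Player 1 will have $O(M)$ actions.

Put $\varepsilon=2^{-B}M^{-5}$. Layer $1$ has scale $\varepsilon^2$, and a layer of scale $\lambda$ is followed by one of scale $\varepsilon\lambda^d$. Let $\lambda_i$ be the scale of gate $i$, and let $\kappa$ be the scale that layer $H+1$ would have. These numbers have $O(Hd^H(B+\log M))$ bits.

For each gate $i$, player 1 has *gate actions* $(i,j)$, for $0\le j\le d$, with inputs $Y_i(q)-j\lambda_i$. Sections D.2 and D.3 supply the functionals $Y_i$ and a pair of functionals $Z(p)\in\mathbb R^2$ of size $O(1)$.

We decode a profile by

$$\zeta=Z(p)/\varepsilon,\qquad o_i=\frac1{d!\,\lambda_i^d}\sum_{j=0}^d(-1)^j\binom dj\,p_{(i,j)}.$$

Define further functionals of $p$ by

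$$y_i=d\lambda_i\,t_i(\zeta,o),\qquad f=(1-\kappa)Z+\kappa\varepsilon\,o_{\rm out}.$$

We have $\lambda_i\le\varepsilon^2$, and $\lambda_i\le\varepsilon\lambda_{i'}^d$ whenever gate $i'$ is in an earlier layer. Hence $y_i$ and $\kappa\varepsilon\,o_{\rm out}$ have size $O(M^{-3})$.

Consider a profile of residual at most $\delta$, where $\delta$ is a sufficiently small constant times $2^{-B}\kappa\varepsilon$. By Lemma 1(c), a value of $b$ within the claimed time bound guarantees this. Write $\approx$ for equality up to $O(\delta)$. Both constructions will have the following properties.

**(P1)** $\|Z\|_\infty\le\|f\|_\infty+O(\delta)$.

**(P2)** If $\|f\|_\infty\le2\varepsilon$, then $Z\approx f$ and $s_1+Y_i\approx y_i$ for all $i$.

These properties imply the lemma. By (4),

$$o_i=\chi\Big(\frac{s_1+Y_i}{d\lambda_i}\Big)+O(\delta/\lambda_i^d). \tag{9}$$

Since $0\le\chi\le1$, (P1) gives

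$$\|f\|_\infty\le(1-\kappa)\|f\|_\infty+\kappa\varepsilon+O(\delta).$$

So $\|f\|_\infty\le2\varepsilon$, and (P2) applies. It gives $\kappa\varepsilon(\zeta-o_{\rm out})=Z-f\approx0$, and it turns (9) into $o_i=\chi(t_i)+O(\delta/\lambda_i^d)$. Thus $(\zeta,o)$ is a $2^{-B}$-solution.

### D.2 The Case $d=1$

Since $1/(2c)>\sqrt2$, we can choose a rational $\omega$ near $\sqrt2$ with

$$\max\Big\{\omega,\ \frac2\omega,\ \frac\omega{\omega^2-1}\Big\}<\frac1{2c}.$$

Besides the gate actions, player 1 has $M$ *carriers* of each type $a\in\{\pm1\}^2$. Let $S(p)$ be the average of $p$ over the carriers, and let $Z(p)$ be the average of $a\,p$ over the carriers.

Player 2's actions are labeled by triples $(w,\xi,\nu)$. Choose multiplicities so that, for a uniformly random action, the three labels are independent and:

- $w$ is uniform on the four signed unit vectors of $\mathbb R^2$;
- $\nu$ is uniform on the $2G$ signed unit vectors of $\mathbb R^G$;
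- $\xi\in\{\pm\omega\}$ has mean $-1$, and hence variance $\omega^2-1$.

This takes $O(G)$ actions. Their inputs are

$$g_2=\omega\langle w,f\rangle+\frac\xi{\omega^2-1}(1-S)+GM\langle\nu,y\rangle.$$

A carrier of type $a$ has input $\langle a,z\rangle$. The functionals $z$ and $Y_i$ are

$$z=\frac2\omega\,\mathbb E[wq],\qquad Y_i=\mathbb E[(\xi+\nu_i/M)\,q].$$

*Sizes.* Carrier inputs have size $2/\omega$, and gate inputs have size $\omega+o(1)$. The kernel of $1-S$ is $o(1)$ on carriers and $1$ on gate actions. So the kernel of $g_2$ has absolute value $\omega+o(1)$ on carriers and $\omega/(\omega^2-1)+o(1)$ on gate actions. All sizes are below $1/(2c)$.

*(P1).* Pair carrier types that differ only in coordinate $t$. The positive part is $1$-Lipschitz, so $|Z_t|\le|z_t|+O(\delta)$. Similarly, pair the actions $(w,\xi,\nu)$ and $(-w,\xi,\nu)$ with $w_t=1$. This gives

$$|z_t|\le\tfrac2\omega\cdot\tfrac14\cdot2\omega|f_t|+O(\delta)=|f_t|+O(\delta).$$

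*(P2).* Now $\|z\|_\infty\le3\varepsilon$. The gate actions form an $o(1)$ fraction of player 1's actions and have bounded inputs, so $s_1=1+o(1)$. All carrier scores are therefore positive, which gives $S\approx s_1$ and $Z\approx z$.

It follows that $g_2=o(1)$, so $q\approx1+g_2-\mathbb Eg_2$. By independence of the labels,

$$z\approx f,\qquad\mathbb E[\xi q]\approx-1+(1-S)=-S,\qquad\mathbb E[\nu_iq]\approx My_i.$$

Hence $Z\approx f$ and $s_1+Y_i\approx y_i$.

### D.3 The Case $d\ge2$

We obtain exact linearity from finite differences. Put $h=1/(10d)$. A *bank with input $t$* consists of $d$ equally large groups of actions, where group $j\in\{0,\dots,d-1\}$ has input $t-jh$. If $\bar p_j$ is the average density on group $j$, the bank's *reading* is

$$\frac{(d-1)h}2+\frac1{d!\,h^{d-1}}\sum_{j=0}^{d-1}(-1)^j\binom{d-1}j\bar p_j.$$

At level $s$, the reading is $\approx\psi(s+t)$, where

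$$\psi(x)=\frac{(d-1)h}2+\int_{[0,1]^{d-1}}\big(x-h(r_1+\dots+r_{d-1})\big)_+\,dr.$$

This is the integral formula for the $(d-1)$st backward difference of $x_+^d$. The function $\psi$ is $1$-Lipschitz, and $\psi(x)=x$ for $x\ge0.1$.

A bank is *wide* if each group has $M$ actions, and *narrow* if each group has one.

Besides the gate actions, player 1 has three wide banks, with inputs $0,z_1,z_2$. Let $S$ be the reading of the first. Let $Z_t$ be the reading of the bank with input $z_t$, minus $S$.

Player 2 has four wide banks, with inputs $0,f_1,f_2,S-1$, and $G$ narrow banks, with inputs $My_i$. Write $R[t]$ for the reading of player 2's bank with input $t$, minus the reading of the bank with input $0$. Set

$$z_t=R[f_t],\qquad Y_i=R[My_i]/M-R[S-1]-1.$$

*Sizes.* Each player has at most $5dM$ actions. A wide reading, or a narrow reading divided by $M$, therefore has size at most

$$1+\frac{5d\,(20d)^{d-1}}{d!}\le1+\frac{55^d}4.$$

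Every input combines at most four such terms with other terms of total size at most $2$. So every input has size at most $55^d+6\le100^d/2\le1/(2c)$.

*(P1).* We have $Z_t\approx\psi(s_1+z_t)-\psi(s_1)$ and $z_t\approx\psi(s_2+f_t)-\psi(s_2)$. The claim follows because $\psi$ is $1$-Lipschitz.

*(P2).* Now $\|z\|_\infty\le3\varepsilon$, so the actions in player 1's banks have inputs in $[-0.1,3\varepsilon]$. The gate actions form an $o(1)$ fraction and have bounded inputs. The average of $(\text{input}+s)_+^d$ is thus below $1$ at $s=0.9$ and above $1$ at $s=1.2$. Hence $s_1\in[0.9,1.2]$, which gives $S\approx s_1$ and $Z\approx z$.

All of player 2's banks now have inputs in $[-0.11,0.21]$. So $s_2\ge0.79$, and every bank operates where $\psi$ is the identity. Therefore $R[t]\approx t$ for each bank. We conclude that $Z\approx z\approx f$ and $Y_i\approx y_i-S\approx y_i-s_1$. ∎
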